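# Marginal Particle Filtering Using a Gauss Transform That Is Subquadratic in Every Dimension for Most Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**—With additive Gaussian state noise, each step of the marginal particle filter evaluates the Chapman–Kolmogorov equation (CKE), a sum of $N$ Gaussians, at $N$ targets. Existing fast methods guarantee no polynomial speedup at fixed relative error once the dimension $D$ is much larger than $\log N$. We use the fact that the targets are sampled from a mixture with the same centers and that their ancestors are known. For such targets we give a randomized transform with expected cost $DN^{1+o(1)}e^{\Delta/2}$. Its mean error, relative to the sampling density, is at most $e^{-\Omega(\log^{0.8}N)}$ plus four times the probability that an explicit effective dimension exceeds the parameter $\Delta$. It follows that for arbitrary fixed sources and weights, and any $\theta,\delta\in(0,1)$, time $DN^{1+\theta+o(1)}$ gives mean error at most $\delta$ outside a set of noise levels of logarithmic measure at most $2(1-\theta)/(\theta\delta)+o(1)$. A polynomially faster transform with the same error bound would give a polynomial speedup for exact nearest neighbor search on random data in polylogarithmic dimension. The results are asymptotic and concern one step of the filter.

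**Index Terms**—Fast Gauss transform, kernel density estimation, locality sensitive hashing, nonlinear filtering, particle filters, reverse hypercontractivity.

## I. INTRODUCTION

We consider the state space model

$$x_k=f(x_{k-1})+w_k,\qquad z_k\sim p(z_k|x_k) \tag{1}$$

where $x_k\in\mathbb R^D$, the function $f$ is arbitrary, and $w_k$ is nonsingular Gaussian noise. After a linear change of variables, $w_k\sim\mathcal N(0,\sigma^2I)$. The prediction step of the Bayes recursion is the Chapman–Kolmogorov equation (CKE)

$$p(x_k|z_{1:k-1})=\int p(x_k|x_{k-1})\,p(x_{k-1}|z_{1:k-1})\,dx_{k-1}. \tag{2}$$

The marginal particle filter (MPF) [2] replaces (2) by a sum over $N$ old particles, the *sources*, and evaluates it at $N$ new particles, the *targets*. Direct evaluation costs $O(DN^2)$.

Mittelman and Miller [1] reduced this cost with the improved fast Gauss transform (IFGT), whose dependence on $D$ is milder than that of the fast Gauss transform (FGT). They identified high dimension as the difficult case, and observed that the transform is much more accurate in practice than its error bounds had predicted. Their sharper bounds hold uniformly over all targets. However, uniformity is expensive. For arbitrary targets and $D\gg\log N$, relative accuracy requires essentially quadratic time under a standard complexity conjecture [10], [11].

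The targets of a filter are not arbitrary. Each is obtained by adding Gaussian noise, with exactly the bandwidth of the kernel, to a known source called its *ancestor*. We show that this changes the complexity of the problem.

1. All $N$ sums can be approximated in expected time $DN^{1+o(1)}e^{\Delta/2}$, with a mean error controlled by the probability that an effective dimension $\mathcal D$ exceeds $\Delta$ (Theorem 1). Nothing is assumed about the sources.
2. The mean of $\mathcal D$ is the minimum mean square error (MMSE) of estimating the ancestor from the target, divided by $\sigma^2$. For fixed sources and weights, $\mathcal D$ can be large only over a limited range of noise levels (Theorem 2). For example, for fixed $\delta\in(0,1)$ and large $N$, time $DN^{2-\delta^2/4+o(1)}$ gives mean error at most $\delta$ except on a set of $\log\sigma$ of length at most $\delta$.
3. At the accuracy of Theorem 1, the exponent $\Delta/2$ cannot be lowered by a constant multiple of $\log N$ unless exact nearest neighbor search on random data admits a polynomial speedup in polylogarithmic dimension (Theorem 3).

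To our knowledge, these are the first truly subquadratic relative-error guarantees for the CKE that allow arbitrary sources in arbitrary dimension.

The method searches around the ancestor instead of the target, after thinning each source according to how crowded its surroundings are. Combining subsampling with near neighbor search is due to Charikar *et al.* [6], [7]. Ancestors have been used to initialize backward Markov chains in smoothing [12], and together with random batches in score estimation [13]. The new ingredients are an almost-linear-time measure of crowding, a packing inequality showing that the thinned sources are cheap to search, and the analysis of $\mathcal D$.

Section II gives background, and Section III states the problem and the algorithm. Section IV proves the error and complexity bounds. Section V analyzes them and explains how to choose $\Delta$. Section VI gives the conditional lower bound, and Section VII concludes.

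## II. BACKGROUND

Throughout, $L=\log N$, $C$ is an absolute constant that may change between occurrences, and $g$ is a standard Gaussian vector. We assume that $N$ exceeds an absolute constant. Real arithmetic, elementary functions and scalar random draws have unit cost.

### A. Kernel Density Estimation

*1) Expansions and Trees:* At truncation order $p$, the FGT [3] uses $p^D$ terms per cluster and the IFGT [4] uses $\binom{p-1+D}{D}$. Tree methods [5] have no subquadratic worst-case guarantee in high dimension. Optimal polynomial approximations give almost linear time when $D=O(L)$ and the squared diameter is $o(\sigma^2L)$ [8].

*2) Sampling and Hashing:* Normalize the kernel to have peak value one, and let $\mu$ be its weighted average at the target. Hashing gives relative accuracy with query time a small power of $1/\mu$ [6], [7]. Random features give additive accuracy [9], [14]. At a sampled target, however, $\mu$ is typically at most $e^{-D/2+O(\sqrt D)}$. These guarantees can be better than ours when $D=O(L)$, but they are worse than direct summation when $D\gg L$.

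*3) Hardness:* For binary sources and targets and all sufficiently small $\sigma$, a constant-factor approximation of the sum determines the exact distance to the nearest source. Under the orthogonal vectors conjecture, $N$ such evaluations take $N^{2-o(1)}$ time when $D/L\to\infty$ [10], [11].

### B. Gaussian Inequalities and Identities

We use four published results.

**(F1) Concentration** [17]. If $F$ is $\ell$-Lipschitz, each tail of $F(g)-\mathbb EF(g)$ beyond $t$ has probability at most $e^{-t^2/2\ell^2}$.

**(F2) Comparison** (the interpolation bound in [18]). Let $X,Y$ be centered Gaussian vectors, and let $F(x)=\log\sum_ic_ie^{x_i}$ with $c_i>0$. Then

$$|\mathbb EF(X)-\mathbb EF(Y)|\le\tfrac14\max_{i,k}\left|\mathbb E(X_i-X_k)^2-\mathbb E(Y_i-Y_k)^2\right|.$$

**(F3) Reverse hypercontractivity** [19], with exponents $\kappa$ and $-1$. Let $0<\kappa<1$, $\gamma=\sqrt{(1-\kappa)/2}$, and $H(y)=\mathbb P(\gamma y+\sqrt{1-\gamma^2}\,g\in B)$. Then

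$$\mathbb E[1/H(g)]\le\mathbb P(g\in B)^{-1/\kappa}.$$

**(F4) A constant signal in white noise** [23], [24]. Let $s$ take the values $s_1,\dots,s_N$ with probabilities $\lambda_j$. Let $y_t=ts+W_t$, where $W$ is an independent Brownian motion, and let $m_t=\mathbb E[s|y_t]$. Then $y_t$ is sufficient for $s$ given the path up to time $t$. The function $\mathbb E|s-m_t|^2$ is nonincreasing, and its integral over $(0,\infty)$ is at most $2L$. With $\mathcal E(v)=\exp(\int_0^t\langle v,dy\rangle-\frac12\int_0^t|v|^2du)$, one has $\sum_j\lambda_j\mathcal E(s_j)=\mathcal E(m)$.

## III. NONLINEAR FILTERING

### A. The Marginal Particle Filter

Let $s_j=f(x_{k-1}^{(j)})$ be the sources, and let $\varphi_j$ be the density of $\mathcal N(s_j,\sigma^2I)$. Given positive weights $\lambda_j$ that sum to one, define

$$G(x)=\sum_{j=1}^N\lambda_j\varphi_j(x),\qquad G_h(x)=\sum_{j=1}^N\lambda_jh_j\varphi_j(x). \tag{3}$$

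Every proposal distribution considered in [1] has the form $G$. If $h_j$ is the filter weight of particle $j$ divided by $\lambda_j$, then $G_h$ is the particle approximation of (2). The MPF gives a new particle $x$ the weight $p(z_k|x)G_h(x)/G(x)$. We scale $h$ so that $|h_j|\le1$, so errors are in units of the largest weight ratio.

A *sampled target* is a pair $(a,x)$ with $a\sim\lambda$ and $x=s_a+\sigma g$, drawn independently of the randomness of the algorithm. Different targets need not be independent of each other. The *mean error* of an approximation $\hat G_h$ is

$$\mathbb E\,\frac{|\hat G_h(x)-G_h(x)|}{G(x)}. \tag{4}$$

For $h\equiv1$, this is the mean relative error.

### B. The Effective Dimension

Let $\pi_j(x)=\lambda_j\varphi_j(x)/G(x)$ be the share of source $j$ in the sum. Given $x$, draw $b\sim\pi(x)$ independently of $a$. Since $a$ has the same conditional law, $(a,x,b)$ and $(b,x,a)$ are identically distributed. We define the *effective dimension* to be the random variable

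$$\mathcal D=\langle x-s_a,\;s_b-s_a\rangle/\sigma^2. \tag{5}$$

Let $\mathcal D'$ be the same expression with $a$ and $b$ exchanged, and put $d_{ij}=|s_i-s_j|/\sigma$. Expanding squares gives

$$d_{ab}^2=\mathcal D+\mathcal D',\qquad \varphi_b(x)=\sqrt{\varphi_a(x)\varphi_b(x)}\;e^{\mathcal D/2-d_{ab}^2/4}. \tag{6}$$

### C. Reducing the Computational Complexity Using the Ancestors

Here and in Section IV we scale so that $\sigma=1$. We keep only the sources in $S=\{j:\lambda_j\ge N^{-2}\}$. The others have total weight at most $1/N$. Put

$$\rho^2=L^{1.1},\quad K=\lceil L^{0.3}\rceil,\quad \tau=\rho/\sqrt K,\quad \alpha=\mathbb P(\mathcal N(0,1)\ge\tau).$$

Then $(C\tau)^{-1}e^{-\tau^2/2}\le\alpha\le e^{-\tau^2/2}$. The next two constructions are standard in near neighbor search [14]–[16].

*1) Embedding:* Draw $n_0=\lceil8\rho^4L\rceil$ independent standard Gaussian vectors $\omega_l$. Define unit vectors $u_j$ and their scaled squared distances by

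$$u_j=n_0^{-1/2}\Big(\cos\tfrac{\langle\omega_l,s_j\rangle}{\rho},\ \sin\tfrac{\langle\omega_l,s_j\rangle}{\rho}\Big)_{l\le n_0},\qquad r_{ij}=\rho^2|u_i-u_j|^2.$$

Let $E_1$ be the event that $|\langle u_i,u_j\rangle-e^{-d_{ij}^2/2\rho^2}|\le\rho^{-2}$ for all $i,j$. By Hoeffding's inequality it fails with probability at most $1/N$. On $E_1$, Taylor expansion gives

$$|r_{ij}-d_{ij}^2|\le CL^{0.9}\quad\text{whenever }\min(r_{ij},d_{ij}^2)\le40L. \tag{7}$$

*2) Tables:* A vector *captures* $j$ if its inner product with $u_j$ is at least $\tau$. The *cell* $\mathcal C(y)$ of a tuple $y$ of vectors consists of the $j\in S$ captured by all of them.

A *table of depth* $k\le2K$ uses $k$ independent sequences of i.i.d. standard Gaussian vectors. The *home tuple* of $j$ consists of the first vector in each sequence that captures $j$. Its entries are independent Gaussians conditioned on capturing $j$. Its cell is the *home cell* of $j$.

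To build a table, we generate the first $\lceil L^2/\alpha\rceil$ vectors of each sequence. Each source is stored under every tuple of these vectors, one from each sequence, that captures it. The expected number of such tuples is at most $(L^2+1)^{2K}$. Storing a source, or locating its home cell, therefore takes expected time $e^{O(L^{0.8})}$.

We use at most $N^2$ sequences in total. The probability that some home tuple needs a vector beyond those generated is thus at most $N^3e^{-L^2}\le1/N$. In that case the algorithm returns zero. This adds at most $1/N$ to (4), and we disregard it from now on.

The algorithm has one parameter $\Delta\in[0,2L]$. Let $\Lambda=C_0L^{0.9}$, where $C_0$ is a sufficiently large absolute constant. The constants $C$ in the propositions below do not depend on $C_0$.

---

**Algorithm 1: Preprocessing**

- Compute the vectors $u_j$.
- Build $2\lceil L^2\rceil+1$ independent tables of depth $K$ on $S$. Let the *crowding* $\mu_j$ be the median, over these tables, of the total $\lambda$-weight of the home cell of $j$. Let $\nu_j$ be $\mu_j$ rounded down to a power of two.
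- Draw independent uniform variables $U_j\in[0,1]$.
- **for** each integer $0\le k\le\lceil2\Delta\rceil$ and each power of two $\nu\in[N^{-2}/2,1]$
  - Set $P_j(k,\nu)=\min\{1,\ \lambda_je^{\Lambda+\Delta/2-k/4}/\sqrt{\nu\mu_j}\}$.
  - Build $M_k=\lceil e^{\Lambda+k/4}\rceil$ independent tables of depth $2K$, storing only the $j\in S$ with $U_j\le P_j(k,\nu)$.

---

**Algorithm 2: Evaluation at a target $x$ with ancestor $a$**

- If $a\notin S$, return zero.
- **for** each $k$, scan the home cells of $a$ in the tables for $(k,\nu_a)$. Keep the distinct sources $j$ with $\lceil d_{aj}^2\rceil=k$, and set $P_{aj}=P_j(k,\nu_a)$.
- Return $\hat G_h(x)=\sum_{j\text{ kept}}\lambda_jh_j\varphi_j(x)/P_{aj}$.

---

The same list of sources serves both sums in (3), and $|\hat G_h|\le\hat G_1$. Hence, with $0/0=0$,

$$\left|\frac{\hat G_h}{\hat G_1}-\frac{G_h}{G}\right|\le\frac{|\hat G_h-G_h|+|\hat G_1-G|}{G}.$$

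A bound on (4) therefore also controls the ratio in the MPF weight.

## IV. NEW ERROR AND COMPLEXITY BOUNDS

The analysis rests on three propositions. Let $q_{ij}$ be the probability, given the embedding, that $j$ lies in the home cell of $i$ at depth $2K$.

*Proposition 1:* For all $i,j\in S$, we have $q_{ij}\le e^{-r_{ij}/4+CL^{0.9}}$. If $r_{ij}\le5L$, then also $q_{ij}\ge e^{-r_{ij}/4-CL^{0.9}}$.

*Proof:* See Appendix I.

Let $E_2$ be the event that for every $j\in S$, a fresh home tuple $y$ of $j$ of depth $K$ satisfies

$$\mathbb P_y\big(\lambda(\mathcal C(y))\le\mu_j\big)\ge\tfrac13,\qquad \mathbb P_y\big(\lambda(\mathcal C(y))\ge\mu_j\big)\ge\tfrac13. \tag{8}$$

Hoeffding's inequality, applied to the sample medians, shows that $E_2$ fails with probability at most $1/N$. The second proposition says that a crowded source has a small share in the sum, even at its own offspring.

*Proposition 2:* On $E_1\cap E_2$, for each $j\in S$ and $x=s_j+g$,

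$$\mathbb P_g\left(\frac{\varphi_j(x)}{G(x)}>\frac{e^{CL^{0.9}}}{\mu_j}\right)\le e^{-L^{0.8}}.$$

*Proof:* See Appendix II.

The third proposition says that points which can be told apart in Gaussian noise have few close pairs. Reverse hypercontractivity was used for coding converses in [20]. Related bounds on the distance distribution of binary codes appear in [21], and bounds on mixture entropy by pairwise distances appear in [22].

*Proposition 3:* Let points $v_j$, sets $B_j$ and weights $w_j>0$ satisfy $\mathbb P(v_j+g\in B_j)\ge\beta$ and $\sum_jw_j\mathbf 1_{B_j}\le1$. Then, in any dimension, for all real $z_j$ and $0<\kappa<1$,

$$\sum_{i,j}z_iz_j\exp\left(-\frac{|v_i-v_j|^2}{4(1-\kappa)}\right)\le\beta^{-1/\kappa}\sum_j\frac{z_j^2}{w_j}. \tag{9}$$

*Proof:* Let $\gamma=\sqrt{(1-\kappa)/2}$ and $H_j(y)=\mathbb P(\gamma y+\sqrt{1-\gamma^2}\,g\in B_j)$. Then $\sum_jw_jH_j\le1$. Let $\psi_j$ be the square root of the density of $\mathcal N(v_j/\gamma,I)$. The integral $\int\psi_i\psi_j$ equals the exponential in (9). Applying (F3) to $B_j-v_j$ gives $\int\psi_j^2/H_j\le\beta^{-1/\kappa}$. By the Cauchy–Schwarz inequality,

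$$\Big(\sum_jz_j\psi_j\Big)^2\le\Big(\sum_jw_jH_j\Big)\sum_j\frac{z_j^2\psi_j^2}{w_jH_j}.$$

Integration gives (9). $\square$

**Theorem 1:** Let the dimension, the sources, the weights $\lambda$ and the noise level be arbitrary, and let $0\le\Delta\le2L$. Algorithm 1 takes expected time at most $DNe^{\Delta/2+CL^{0.9}}$. At a sampled target, Algorithm 2 takes expected time at most $De^{\Delta/2+CL^{0.9}}$. For every $h$ with $|h_j|\le1$,

$$\mathbb E\,\frac{|\hat G_h(x)-G_h(x)|}{G(x)}\le4\,\mathbb P(\mathcal D>\Delta)+Ce^{-L^{0.8}}. \tag{10}$$

*Proof:* There are $O(L^2)$ pairs $(k,\nu)$, and $M_k\le Ce^{\Lambda+\Delta/2}$. This gives the preprocessing time.

Given any embedding and crowding values, the expected contribution of source $j$ to $|\hat G_h|/G$ is at most $\pi_j$. The mean error is therefore always at most 2. Also, a query scans at most $N\sum_kM_k$ entries. The complement of $E_1\cap E_2$ has probability at most $2/N$, so its contributions are within the stated bounds. We now fix an embedding and crowding values in $E_1\cap E_2$.

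*Query time.* In the space of $K$-tuples, take

$$v_j=\tau(u_j,\dots,u_j),\qquad B_j=\{y:j\in\mathcal C(y),\ \lambda(\mathcal C(y))\le\mu_j\},\qquad w_j=\lambda_j/\mu_j.$$

Then $|v_i-v_j|^2=r_{ij}$, and

$$\sum_jw_j\mathbf 1_{B_j}(y)\le\sum_{j\in\mathcal C(y)}\frac{\lambda_j}{\lambda(\mathcal C(y))}\le1.$$

On the tuples that capture $j$, the density of $v_j+g$ relative to standard Gaussian measure is at least $e^{K\tau^2/2}$. The corresponding density of the home tuple is $\alpha^{-K}$. Hence (8) gives

$$\mathbb P(v_j+g\in B_j)\ge\tfrac13(\alpha e^{\tau^2/2})^K\ge\tfrac13(C\tau)^{-K}.$$

Apply Proposition 3 with $\kappa=L^{-0.1}$ and $z_j=\lambda_j/\sqrt{\mu_j}$. Since $\sum_jz_j^2/w_j\le1$, the right side of (9) is at most $e^{CL^{0.4}\log L}$.

For pairs with $r_{ij}\le8L$, replacing $4(1-\kappa)$ by 4 costs a factor of at most $e^{CL^{0.9}}$. For all other pairs, $e^{-r_{ij}/4}\le N^{-2}\le\sqrt{\mu_i\mu_j}$, because $\mu_j\ge\lambda_j$. Therefore

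$$\sum_{i,j\in S}\frac{\lambda_i\lambda_j}{\sqrt{\mu_i\mu_j}}\,e^{-r_{ij}/4}\le e^{CL^{0.9}}. \tag{11}$$

The expected number of entries scanned is

$$\sum_{a\in S}\lambda_a\sum_kM_k\sum_{j\in S}P_j(k,\nu_a)\,q_{aj}\le CL\,e^{2\Lambda+\Delta/2}\sum_{a,j\in S}\frac{\lambda_a\lambda_j\,q_{aj}}{\sqrt{\mu_a\mu_j}}.$$

By Proposition 1 and (11), this is at most $e^{\Delta/2+O(L^{0.9})}$. Each entry costs $O(D+L)$ operations. Locating the home cells costs $\sum_kM_ke^{O(L^{0.8})}$. This proves the bound on the query time.

*Error.* Fix $(a,x)$ and put $\varepsilon=e^{-L^{0.8}}$. Call $j$ *eligible* if $a,j\in S$ and $k=\lceil d_{aj}^2\rceil\le\lceil2\Delta\rceil$, and write $P_{aj}=P_j(k,\nu_a)$.

By (7) and Proposition 1, an eligible source has $M_kq_{aj}\ge e^{L^{0.9}}$ once $C_0$ is large. If $U_j\le P_{aj}$, it is therefore missed with probability at most $1/N$, independently of $U_j$. At a cost of $1/N$ in mean error, we may assume that exactly the eligible sources with $U_j\le P_{aj}$ are kept.

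Call $j$ *good* if it is eligible and $P_{aj}\ge\min(1,\pi_j/\varepsilon^2)$. The good terms of $\hat G_h/G$ are independent and unbiased. Their total variance is at most

$$\sum_{j\text{ good}}\pi_j^2(1-P_{aj})/P_{aj}\le\varepsilon^2.$$

Any other source contributes at most $2\pi_j$ to the expected error. Averaging over $(a,x)$ bounds the mean error by

$$\varepsilon+2\,\mathbb P(b\text{ is not good})+1/N. \tag{12}$$

Both $(a,x)$ and $(b,x)$ have the law of a sampled target, and $\mathcal D'$ has the law of $\mathcal D$. Thus, except with probability $2\mathbb P(\mathcal D>\Delta)+2\varepsilon+2/N$, all of the following hold:

- $a,b\in S$;
- $\mathcal D\le\Delta$ and $\mathcal D'\le\Delta$;
- $\varphi_j(x)/G(x)\le e^{CL^{0.9}}/\mu_j$ for $j=a,b$, by Proposition 2.

In this case (6) gives $d_{ab}^2\le2\Delta$ and

$$\pi_b\le\frac{\lambda_b}{\sqrt{\mu_a\mu_b}}\,e^{\Delta/2-d_{ab}^2/4+CL^{0.9}}.$$

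Comparison with the definition of $P_{ab}$ shows that $b$ is good when $C_0$ is large. Substitution in (12) proves (10). $\square$

## V. ANALYSIS OF THE NEW BOUNDS AND CHOICE OF THE PARAMETER

### A. Analysis of the Effective Dimension

The identity of an ancestor carries at most $\log N$ nats, and a large effective dimension uses up this information quickly as $\sigma$ decreases. The next theorem makes this precise. Let $\mathrm{mmse}=\mathbb E|s_a-\mathbb E[s_a|x]|^2$. The small-noise limit of $\mathrm{mmse}/\sigma^2$ is known as the MMSE dimension [25].

**Theorem 2:** Fix arbitrary sources and weights in any dimension.

a) For every $\sigma$,

$$\mathbb E\mathcal D=\mathrm{mmse}/\sigma^2\le D,\qquad \mathbb E|\mathcal D|\le C\sqrt{L\,\mathbb E\mathcal D},\qquad \mathbb E(\mathcal D-2L)_+\le C\sqrt L.$$

b) For each fixed $\theta\in(0,1)$ and large $N$, there is a function $\eta\ge0$ such that

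$$\mathbb P(\mathcal D>2\theta L)\le\eta(\sigma)+CL^{-1/4}\ \text{ for all }\sigma,\qquad \int_0^\infty\eta(\sigma)\frac{d\sigma}{\sigma}\le\frac{1-\theta}{2\theta}+o(1). \tag{13}$$

The term $o(1)$ depends only on $N$ and $\theta$.

*Proof:* By (6), $\mathbb E\mathcal D=\frac12\mathbb Ed_{ab}^2=\mathrm{mmse}/\sigma^2$. Estimating $s_a$ by $x$ shows that this is at most $D$. Next, $|\mathcal D|\le d_{ab}\max_j|\langle g,e_j\rangle|$, where $e_j$ is the unit vector from $s_a$ toward $s_j$, or zero if they coincide. The maximum has second moment at most $CL$, so the Cauchy–Schwarz inequality gives the second claim.

For the remaining claims we place all noise levels on one probability space. Let $b\sim\lambda$ and $y_t=ts_b+W_t$, with $m_t$ as in (F4). Define

$$Q(t)=\int_0^t|s_b-m_u|^2du,\qquad Z_j(t)=\int_0^t\langle s_j-m_u,\ dy_u-s_j\,du\rangle.$$

Then $Z_b$ is a martingale with $\mathbb EZ_b(\infty)^2=\mathbb EQ(\infty)\le2L$. By (F4), the posterior probability of $b$ at time $t$ is $\lambda_be^{Z_b(t)+Q(t)/2}$; see also [26]. This is at most one, so $Q(\infty)\le2\log(1/\lambda_b)+2|Z_b(\infty)|$. Since $\mathbb E(\log(1/\lambda_b)-L)_+\le\mathbb E[1/(N\lambda_b)]=1$,

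$$\mathbb E(Q(\infty)-2L)_+\le C\sqrt L. \tag{14}$$

Fix $t=\sigma^{-2}$. Given $y_t$, draw $a$ from the posterior, independently of $b$ and of the path. With $x=y_t/t$, we have $\mathcal D=\langle y_t-ts_a,s_b-s_a\rangle$. The indices $a,b$ are exchangeable given the path on $[0,t]$.

Fix $\beta\in[0,1)$ and put

$$X=\int_{\beta t}^t\langle s_a-m_u,s_b-m_u\rangle\,du,\qquad Y=\langle y_{\beta t}-\beta y_t,\ s_b-s_a\rangle.$$

Write $[F]=F(t)-F(\beta t)$. Integrate the identity $s_b-s_a=(s_b-m_u)-(s_a-m_u)$ against $dy_u-s_a\,du$ over $[\beta t,t]$. This gives

$$(1-\beta)\mathcal D=[Q]+[Z_b]-[Z_a]+Y-X. \tag{15}$$

Both $[Z_b]$ and, by exchangeability, $[Z_a]$ have second moment at most $2L$. The Brownian bridge value $y_{\beta t}-\beta y_t$ is independent of $(a,b,y_t)$. Hence

$$\mathbb EY^2\le\tfrac t4\mathbb E|s_b-s_a|^2=\tfrac t2\mathbb E|s_b-m_t|^2\le L,$$

where the last step uses (F4).

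To control $X$, condition on the path up to time $\beta t$, and let $\lambda'$ be the posterior at that time. Take the exponentials $\mathcal E$ over $[\beta t,t]$. By (F4), the joint density of $a$, $b$ and the remaining path, relative to Wiener measure, is

$$\lambda'_a\lambda'_b\,\frac{\mathcal E(s_a)\mathcal E(s_b)}{\mathcal E(m)}=\lambda'_a\lambda'_b\,\mathcal E(s_a+s_b-m)\,e^{X}.$$

The drift $s_a+s_b-m$ is bounded and adapted, so its exponential integrates to one. Thus $\mathbb Ee^{-X}=1$, and $\mathbb E(-X)_+\le1$. Equation (15) now gives

$$\mathbb E\big((1-\beta)\mathcal D-Q(t)+Q(\beta t)\big)_+\le C\sqrt L. \tag{16}$$

Taking $\beta=0$ and using (14) completes part a).

For part b), put $\beta=1-L^{-1/8}$ and $\Delta'=2\theta L-L^{7/8}$. Define the random set

$$T=\{t:\ Q(t)\ge\Delta',\ \ Q(t)-Q(\beta t)\ge(1-\beta)\Delta'\}.$$

Apply Markov's inequality to (16), once with $0$ and once with this $\beta$. We obtain

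$$\mathbb P(\mathcal D>2\theta L)\le\mathbb P(t\in T)+CL^{-1/4}.$$

If $T$ is nonempty, let $t_1$ be the first time that $Q$ reaches $\Delta'$, so that $T\subset[t_1,\infty)$. By Fubini's theorem,

$$\int_{t_1/\beta}^\infty\big(Q(t)-Q(\beta t)\big)\frac{dt}{t}\le\big(Q(\infty)-\Delta'\big)\log\frac1\beta.$$

Consequently,

$$\int_T\frac{dt}{t}\le\left(1+\frac{(Q(\infty)-\Delta')_+}{(1-\beta)\Delta'}\right)\log\frac1\beta.$$

By (14), the expectation of the right side is at most $(1-\theta)/\theta+o(1)$. Taking $\eta(\sigma)=\mathbb P(\sigma^{-2}\in T)$ proves (13). $\square$

**Corollary 1:** Fix arbitrary sources and weights, and consider $N$ sampled targets.

a) For fixed $\theta,\delta\in(0,1)$, the choice $\Delta=2\theta L$ takes expected time $DN^{1+\theta+o(1)}$. The mean error is at most $\delta$, except on a set of $\log\sigma$ of length at most $2(1-\theta)/(\theta\delta)+o(1)$.

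b) If $\mathrm{mmse}/\sigma^2=o(\log N)$, a suitable $\Delta$ gives mean error $o(1)$ in expected time $DN^{1+o(1)}$.

*Proof:* Part a) follows from (10), (13) and Markov's inequality in $\log\sigma$. In part b), Theorem 2a) gives $\mathbb E|\mathcal D|=o(L)$. Take $\Delta=\sqrt{L(1+\mathbb E|\mathcal D|)}$. $\square$

### B. Choosing the Parameter

The tail probability in (10) can be measured cheaply. One direct evaluation of $\pi(x)$, followed by a draw of $b$, produces an exact sample of $\mathcal D$ in time $O(DN)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\delta^{-2}\log N)$ samples determine its distribution function within $\delta$, with probability at least $1-1/N$.

Let $\Delta$ be the empirical $(1-\delta)$-quantile, or zero if that is negative. Then $\mathbb P(\mathcal D>\Delta)\le2\delta$. If $\Delta>2L$, direct summation should be used. An unfavorable noise level is therefore detected before the transform is run.

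## VI. A CONDITIONAL LOWER BOUND

The *random nearest neighbor problem* has $n$ independent uniform unit vectors and $N$ independent standard Gaussian queries. The task is to find the exact nearest neighbor of an expected fraction $1-o(1)$ of the queries.

For $N$ polynomial in $n$ and $D=\lceil L^4\rceil$, we know of no algorithm that beats $nN$ by a power of $N$. For the related average-case closest pair problem, the polynomial savings in [27], [28] vanish as $D/L\to\infty$. The next theorem is a reduction from the random nearest neighbor problem, not an unconditional lower bound.

**Theorem 3:** Fix $0<c<\theta\le1$. Suppose that some algorithm, given any $N$ sources and $N$ independent sampled targets, satisfies (10) with $\Delta=2\theta L$ in expected total time $D^{O(1)}N^{1+\theta-c}$. Then the random nearest neighbor problem with $n=\lfloor N^{\theta-c/2}\rfloor$ and $D=\lceil L^4\rceil$ can be solved in expected time $nN^{1-c/2+o(1)}$.

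*Proof:* Scale the data to have norm $R=\sqrt{2\log n}$, and use them as equally weighted sources with $\sigma=1$. Split them into copies to obtain $N$ sources. Below, indices refer to the $n$ distinct points. With probability $1-o(1)$, all distinct pairs satisfy $|\langle s_i,s_j\rangle|\le1$, and we condition on such data. Turn each query $g$ into a sampled target $x=s_a+g$ by drawing a uniform $a$.

We have $\mathcal D\le\max_j\langle g,s_j\rangle-\langle g,s_a\rangle$ and $R^2\le\Delta-cL$. The first term exceeds $R^2+cL/2$ with probability at most $e^{-cL/2}$. The term $-\langle g,s_a\rangle$ exceeds $cL/2$ with probability at most $e^{-c^2L/16}$. The assumed algorithm therefore has mean error $O(e^{-L^{0.8}})$.

Let $j^*$ maximize $\langle g,s_j\rangle$, so that it is the required neighbor. Each of the following holds with probability $1-o(1)$:

- $\langle g,s_{j^*}\rangle\ge R^2-R$, by Slepian's comparison with Gaussians of common correlation $R^{-2}$;
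- $\sum_je^{\langle g,s_j\rangle}\le Le^{R^2}$, by Markov's inequality;
- $\langle g,s_a\rangle\le L^{0.55}$.

Since $\pi_j(x)$ is proportional to $e^{\langle x,s_j\rangle}$, these imply

$$\pi_{j^*}(x)\ge\frac{e^{-R-1}}{eL+e^{L^{0.55}}}\ge\delta:=e^{-L^{0.6}}.$$

Color the points independently with $m=\lceil L/\delta\rceil$ colors. With probability $1-o(1)$, the other points with the color of $j^*$ have total share at most $\delta/4$.

For each color and each binary digit of the index, run the algorithm with $h_j=\pm1$ on that color, according to the digit, and $h_j=0$ elsewhere. There are $O(mL)$ runs. For a given query, Markov's inequality and a union bound show that all their errors are below $\delta G(x)/2$ with probability $1-o(1)$.

The signs of the outputs give one candidate index for each color. For the color of $j^*$, that candidate is $j^*$. Checking the $m$ candidates finds it. Since $m=N^{o(1)}$, the total time is $N^{1+\theta-c+o(1)}=nN^{1-c/2+o(1)}$. $\square$

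## VII. CONCLUSION

At sampled targets with known ancestors, the Gaussian CKE can be approximated in time $DN^{1+o(1)}e^{\Delta/2}$, where $\Delta$ is a measurable quantile of an effective dimension. For arbitrary fixed sources and weights, this gives truly subquadratic time and any fixed mean error outside an arbitrarily short set of logarithmic noise levels. At the accuracy of Theorem 1, the exponent is optimal unless random nearest neighbor search has a polynomial speedup.

The overhead $e^{O(\log^{0.9}N)}$ is large, and we claim no speedup at practical particle counts. The bounds concern one step, and we have not analyzed how errors propagate through later likelihood weighting. It remains open whether constant relative error, which Theorem 3 does not address, can be achieved in truly subquadratic time at every noise level.

## APPENDIX I
## PROOF OF PROPOSITION 1

Let $c=\langle u_i,u_j\rangle$, so that $r_{ij}=2\rho^2(1-c)$. Let $\alpha_2$ be the probability that $g$ captures both sources. Then $q_{ij}=(\alpha_2/\alpha)^{2K}$. If $c=-1$, this is zero.

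Otherwise, capturing both requires $\langle g,u_i+u_j\rangle\ge2\tau$, so $\alpha_2\le e^{-\tau^2/(1+c)}$. Since $1/(1+c)\ge1/2+(1-c)/4$,

$$q_{ij}\le(C\tau)^{2K}e^{-\rho^2(1-c)/2}=(C\tau)^{2K}e^{-r_{ij}/4}.$$

Now suppose $r_{ij}\le5L$, so that $1-c=O(L^{-0.1})$. The events $\langle g,u_i+u_j\rangle\ge2\tau+1$ and $|\langle g,u_i-u_j\rangle|\le1$ are independent, and together they imply that both sources are captured. Hence $\alpha_2\ge e^{-\tau^2/(1+c)-C\tau}$. Using $1/(1+c)=1/2+(1-c)/4+O((1-c)^2)$, we get

$$\log q_{ij}\ge-r_{ij}/4-C\rho^2(1-c)^2-CK\tau.$$

The last two terms are $O(L^{0.9})$ and $O(L^{0.7})$. $\square$

## APPENDIX II
## PROOF OF PROPOSITION 2

A fresh home tuple of $j$ can be written as $y_k=g_k+(\zeta_k-\langle g_k,u_j\rangle)u_j$ for $k\le K$. Here the $g_k$ are standard Gaussian vectors, the $\zeta_k$ are standard normal variables conditioned on $\zeta_k\ge\tau$, and all are independent. Put

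$$\bar g=K^{-1/2}\sum_kg_k,\qquad \bar y=K^{-1/2}\sum_ky_k,\qquad \vartheta=K^{-1/2}\sum_k(\zeta_k-\tau).$$

Then $\bar g$ is standard Gaussian, $\vartheta\ge0$, and $\mathbb E\vartheta\le\sqrt K/\tau\le1$. Moreover,

$$\bar y=\bar g+(\rho+\vartheta-\langle\bar g,u_j\rangle)u_j.$$

For $i\in\mathcal C(y)$ we have $\langle\bar y,u_i\rangle\ge\rho$, while $\langle\bar y,u_j\rangle=\rho+\vartheta$. Subtracting and multiplying by $\rho$ gives

$$X_i:=\rho\langle\bar g,u_i-u_j\rangle\ge r_{ij}/2-\rho\big(\vartheta+2|\langle\bar g,u_j\rangle|\big).$$

With probability at least $11/12$, the last term is at most $C\rho$.

Let $V=\{i\in S:r_{ij}\le10L\}$. The variance of $X_i$ is $r_{ij}$. For each $i\in S\setminus V$, the probability that $X_i\ge r_{ij}/2-C\rho$ is therefore at most $N^{-1.2}$. By a union bound and (8), with probability at least $1/5$ the cell lies in $V$, has weight at least $\mu_j$, and satisfies $X_i\ge r_{ij}/2-C\rho$ throughout. On this event,

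$$F':=\log\sum_{i\in V}\lambda_ie^{X_i-r_{ij}/2}\ge\log\mu_j-C\rho.$$

The function $F'$ is $\sqrt{10L}$-Lipschitz in $\bar g$. Since $\rho\ge\sqrt L$, (F1) gives $\mathbb EF'\ge\log\mu_j-C\rho$.

In the original space, define

$$F=\log\sum_{i\in V}\lambda_ie^{\langle g,s_i-s_j\rangle-d_{ij}^2/2}\le\log\frac{G(s_j+g)}{\varphi_j(s_j+g)}.$$

All $i,i'\in V$ satisfy $r_{ii'}\le40L$. By (7), both the deterministic terms and the increment variances in $F$ and $F'$ differ by at most $CL^{0.9}$. Hence (F2) gives $\mathbb EF\ge\log\mu_j-CL^{0.9}$.

Finally, $F$ is $C\sqrt L$-Lipschitz in $g$. By (F1), after enlarging $C$, we have $F\ge\log\mu_j-CL^{0.9}$ except with probability $e^{-L^{0.8}}$. $\square$
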